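# High-Accuracy Dynamic Content Caching with Content-Dependent Fetching and Waiting Costs Is EXPTIME-Complete, Even for a Cache of Size One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic content caching model of Koley and Singh, in which a cache facing Poisson requests can serve a stale copy, fetch a fresh one, or let requests wait. Their Whittle index policy is explicit and nearly optimal in experiments. We ask whether it can be refined into an efficiently computable optimal solution. Suppose that fetching and waiting costs may depend on the content, and that the parameters and the accuracy $\delta$ are written in binary. We prove that computing the optimal average cost to within $\delta$ is EXPTIME-complete for every fixed cache size, including one. So, unconditionally, no deterministic algorithm runs in time polynomial in the instance size and $\log(1/\delta)$. Moreover, unless PSPACE = EXPTIME, $\delta$-optimal controllers of polynomial size need not exist. The hard instances have exponentially large request rates and exponentially small $\delta$. The proof uses request queues as clocks, and the fluctuations of one queue as the coins of an interactive proof.

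## I. Introduction

A cache of dynamic contents must balance the cost of contacting the server against the cost of delivering outdated versions. Delaying requests gives it a third option, since one fetch can then serve a whole batch.

Koley and Singh [1] formulated this trade-off as a restless multi-armed bandit (RMAB). They solved it exactly for an infinite cache. For a finite cache, they proved indexability, characterized the Whittle indices, and found numerically that the index policy is close to optimal.

Each arm in this model is very simple. Requests are Poisson, costs are linear, and the single content problem is solved by thresholds on the age and the queue length. One might therefore hope to close the remaining gap with a corrected index or a structural theorem. We show that there is a computational obstruction, and that it is already present when the cache holds one content.

### A. Related Work

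Abolhassani et al. [2] introduced caching with age-of-version costs. Koley and Singh applied Whittle's relaxation [3] to it, first without waiting [4] and then with waiting [1]. Both of these works point to the size of the state space as the difficulty, but neither gives a hardness reduction for its model. Batching for a single uncached content is the dispatching problem of Ross [5].

Papadimitriou and Tsitsiklis [6] proved that general RMABs are PSPACE-hard and that a queueing network control problem is EXPTIME-complete. Guha et al. [7] proved NP-hardness for a compactly specified class of structured bandits. These reductions design the dynamics to suit the problem being encoded. Here the dynamics are fixed, and each content has only four numerical parameters.

Among recurrent scheduling problems, scheduling with exact periods is NP-hard [8]. Pinwheel scheduling was recently shown to be NP-hard [9] and then PSPACE-complete [10]. These problems are deterministic and lie in PSPACE. The randomness of the requests is what lets us reach EXPTIME.

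We borrow several ideas. Coprime periods are standard in scheduling reductions [8], and encoding a computation by a periodic formula is due to Orlin [11]. Our Lemma 4 is a scaled-up form of the protocol of Goldwasser, Kalai and Rothblum [12], which is built on the sum-check protocol [13]. Complexity arguments against small policies are known for general succinct Markov decision processes [14].

### B. Our Contribution

We allow content-dependent fetching and waiting costs, as the model of [1] does, and write all numbers in binary.

1. For every fixed cache size, approximating the optimal cost to within a given $\delta$ is EXPTIME-hard and can be done in exponential time (Theorem 1).
2. Unless PSPACE = EXPTIME, controllers of size polynomial in the instance size and $\log(1/\delta)$ cannot always be $\delta$-optimal, even with unlimited precomputation (Theorem 2).

The new ingredient is a way to make independent contents execute an interactive proof. The long run cost does not depend on the initial state, so the costs alone must force the contents to synchronize.

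## II. System Model

There are $N$ contents and a cache of capacity $M$.

*Requests and updates:* Content $n$ is requested at Poisson rate $r_n$ and updated at Poisson rate $\lambda_n\ge0$, all independently. The total request rate is $\beta=\sum_n r_n$. The cache does not observe updates.

*Actions:* On a request for content $n$, the cache may serve its copy if it has one, fetch and serve a fresh version, or wait. Serving clears the whole queue of content $n$. A fetched version may be kept or discarded, subject to the capacity.

*Costs:* A fetch costs $f_n$, and each waiting request costs $w_n$ per unit time. We normalize the ageing cost per update to one. Serving a request from a copy of age $\tau$ then has expected cost $\lambda_n\tau$, and we charge this amount. Let $F=\sum_n f_n$.

We start with an empty cache and empty queues, and allow a copy to be dropped at any time. In [1] the cache is always full. The optimal average costs agree, because a dropped copy can stay unused until its space is needed.

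### A. The Optimal Cost Problem

Let $C(t)$ be the cost up to time $t$. Define
$$J(\pi)=\limsup_{t\to\infty}\frac{\mathbb E_\pi C(t)}{t},\qquad J^*=\inf_\pi J(\pi),$$
where $\pi$ ranges over all randomized, history-dependent policies. An instance lists the rationals $r_n,\lambda_n,f_n,w_n$ in binary.

**Theorem 1.** *Fix $M\ge1$.*

*(a) Given an instance and a rational $\delta>0$ in binary, $J^*$ can be computed to within $\delta$ in exponential time.*

*(b) For every language $\mathcal L\in\mathrm{EXPTIME}$, a polynomial time algorithm maps each word $x$ to an instance and rationals $J_0<J_1$ such that $J^*\le J_0$ if $x\in\mathcal L$, and $J^*\ge J_1$ otherwise.*

By the time hierarchy theorem, there is therefore a $c>0$ such that no deterministic algorithm solves the problem in (a) in time $O(2^{\ell^c})$ on inputs of length $\ell$.

A *controller of size $s$* has $s$ bits of memory and a Boolean circuit with at most $s$ gates. At each request, the circuit reads the memory, the requested index and the time, taken modulo $2^s$ and rounded down to a multiple of $2^{-s}$. It outputs an action and the new memory. An infeasible action is read as *wait*. This includes index rules that are evaluated in polynomial time from finite-precision ages and queue lengths.

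**Theorem 2.** *Suppose that, for every instance with $M=1$ and every rational $\delta>0$, some controller of size polynomial in their encoding length has average cost at most $J^*+\delta$. Then $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

Appendix A proves Theorem 1(a) and derives Theorem 2 from Theorem 1(b). Sections III–V prove Theorem 1(b). We take $M=1$ until the end of Section V.

## III. Single Content Costs

We specify a content by numbers $T,X,\theta,r$, where $k=rX$ is a positive integer, and set
$$w=\frac{\theta}{k-1/2},\qquad f=\frac{wk^2}{2r}+\frac{T^2}{2}.\tag{1}$$
We use three kinds of contents, and a small number $\varepsilon>0$.

- A *periodic* content has positive integers $T$ and $X$, with $\theta=1+T$ and $\lambda=1/r$.
- A *bonus* content has $T=\lambda=0$ and $\theta=1+\varepsilon$.
- The *filler* has $T=\lambda=0$, $\theta=1$ and $k=1$.

A *cycle* of a content runs from one fetch to the next, the first cycle starting at time $0$. It consists of a *stay* in the cache, of length $u\ge0$, followed by an *absence*. Let $q$ be the number of requests served by the closing fetch. Let $q'$ be the number of these that found the copy in the cache on arrival.

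For a periodic content, put
$$g(\tau)=(\theta-\tau)^+,\qquad \psi(u)=\int_T^u\min\{1,v-T\}\,dv\ \ge0.$$
For the other contents, put $g=\theta$ and $\psi=0$. The *defect* of a cycle is
$$d=\psi(u)+\frac{w}{2r}(q-k)^2+\frac{g(u)q'}{r}.\tag{2}$$

Let $\Delta(t)$ be the total defect up to $t$, after closing each unfinished cycle by a fictitious fetch. Let $Y(t)$ be the time in $[0,t]$ for which the cache is empty, and $U(t)$ the time for which it holds a bonus content. Write $\Theta=\sum_n\theta_n$.

**Lemma 3.** *Every policy satisfies*
$$\mathbb EC(t)+F\ \ge\ (\Theta-1)t+\mathbb E\big[Y(t)+\Delta(t)-\varepsilon U(t)\big].$$
*Equality holds if every request that finds a copy is served from it at once, and no periodic copy is kept beyond age $T$.*

*Proof:* By Poisson compensation, the expected waiting cost is unchanged if we instead charge each arrival $w/r$ times the queue length it finds. The closing batch and its fetch then cost
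$$f+\frac{wq(q-1)}{2r}=\frac{\theta q}{r}+\frac{T^2}{2}+\frac{w}{2r}(q-k)^2 .$$
A request that arrives at age $\tau$ and is served from the copy costs at least $\lambda\tau\ge(\theta-g(\tau))/r$. Since $g$ is nonincreasing, a cycle with $a$ arrivals costs at least
$$\frac{\theta a}{r}+\frac{T^2}{2}+\frac{w}{2r}(q-k)^2+\frac{g(u)q'}{r}-\frac1r\sum g(\tau),$$
where the sum is over all arrivals that find the copy.

Now sum over cycles and take expectations. The first term becomes $\theta t$. By compensation, the last term may be replaced by $-\int_0^ug$ in each cycle. The quantity $T^2/2-\int_0^ug$ equals $\psi(u)-u$ for a periodic content, and $-\theta u$ otherwise. The stays of all contents add up to $t-Y(t)$, which gives the bound. Under the stated conditions every inequality is tight. ∎

Thus every content prefers absences of $k$ requests, which last about $X$. A periodic content also prefers stays of length $T$. A bonus content can stay for any length of time, and earns $\varepsilon$ per unit time for doing so.

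## IV. Encoding a Computation

Fix $\mathcal L\in\mathrm{EXPTIME}$ and a word $x$. Choose $m\ge|x|$, polynomial in $|x|$, such that a one-tape machine for $\mathcal L$ halts on $x$ within $2^{m-2}$ steps. We assume throughout that $m$ exceeds a suitable constant depending only on $\mathcal L$. Let $b\in[100m,300m)$ be of the form $2\cdot3^j$.

### A. A Cyclic Program

**Lemma 4.** *There is a protocol with $\Lambda=2^m(3m+1)+1$ rounds of the following form. Each round has a claim, which is true or false. A prover sends a message, which must pass a test. The claim, the message and a challenge in $\{0,1\}^b$ then determine the next claim. Claims and messages have polynomial length, and tests and updates take polynomial time. Furthermore:*

1. *The first claim is true if and only if $x\in\mathcal L$.*
2. *A true claim has a passing message. Before the last round, this message can be chosen to make the next claim true for every challenge.*
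3. *Before the last round, a false claim and a passing message lead to a true claim for only $O(m)$ challenges, which we call bad.*
4. *In the last round, no message passes for a false claim.*

*Proof:* See Appendix B. ∎

We restart the protocol after its last round, and read each challenge one bit at a time. A state $\sigma$ records the round, the claim, the message and the challenge bits read so far.

The relation $\mathrm{Step}(\sigma,y,\sigma')$ requires both states to be well formed and to contain passing messages. It also requires $\sigma'$ to result from reading the bit $y$ in state $\sigma$. If $y$ completes a challenge, that challenge must have *at least $b/4$ ones*, and $\sigma'$ must begin the next round with the updated claim and any passing message.

Write Step as a polynomial size CNF formula, with one auxiliary variable for each gate of a circuit that computes it. One *pass* of our program is:

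1. Toss the variable $\gamma$.
2. Choose $y$, the bits of $\sigma'$ and the auxiliary variables.
3. Require $\neg y\vee\gamma$ and the clauses of Step.
4. Choose the bits of $\sigma$.
5. Require clauses expressing $\sigma=\sigma'$.

Passes repeat forever. The coin $\gamma$ is one-sided, since a policy can always report a zero. The requirement of $b/4$ ones compensates for this.

### B. Tokens and Gaps

We create one bonus content, called a *token*, for each literal other than $\neg\gamma$. Suppose a token's absences all have length exactly $X$. Then it can enter the cache only at times in one residue class modulo $X$, and a stay of length $u$ advances this residue by $u$. We control its progress through the times at which the cache is available.

Each token has *gates* $[10i,10i+1]$ modulo $X$, for $i=1,2,\dots$. Gate 1 is its *key gate* and gate 2 its *set gate*. It has one further gate for each clause containing its literal, in the order in which these clauses are required after its variable is chosen.

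Let $G$ be the largest number of gates of a token. Give the tokens distinct primes $X_n>100G$ of polynomial magnitude, and let $\Pi=\prod_nX_n$. There are at least $b$ tokens, so $\Pi\ge2^{100m}$.

Next we translate a pass into a list of *gaps*, some of them labelled with gates.

- *Choosing a variable* produces four groups of gaps, in this order:
  - a *key gap* for each of its two tokens, labelled with that token's key gate;
  - one *shared gap*, labelled with the set gates of both;
  - an *early gap* for each clause gate of each token, in gate order;
  - a *late gap* for the set gate of each token.
- *Tossing $\gamma$* does the same with the single token $\gamma$. Its shared gap is called the *coin gap*.
- *Requiring a clause* with $c$ distinct literals produces $c-1$ *clause gaps*. Each is labelled with the corresponding gate of all $c$ tokens.

After each of these gaps we insert unlabelled *transport gaps*. For each token there is one for each integer $v\in[0,X_n)$ that does not start a gate, in increasing order. This whole sequence appears twice.

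The coin gap has length $3$, and all other gaps have length $1$. The start of a gap is prescribed modulo each $X_n$. Its residue is $10i$ if it is labelled with gate $i$ of token $n$, is $v$ if it is that token's transport gap for $v$, and is $0$ otherwise.

### C. Periodic Contents

A *packing* assigns an offset $o_n$ to each periodic content so that all the intervals $o_n+i(T_n+X_n)+[0,T_n)$, $i\in\mathbb Z$, are disjoint. Their complement is the *free set* $\Phi$. We ignore endpoints of intervals.

A policy can choose its own packing. The next lemma shows that this choice cannot create a new way through any gate.

**Lemma 5.** *In polynomial time one can construct an integer $P\ge\Pi$, periodic contents whose periods divide $P$, and a packing whose free set consists exactly of the gaps. These appear in order, with the prescribed lengths and residues, and repeat with period $P$. Moreover, for every packing there is a change of coordinate $t\mapsto\pm t+\mathrm{const}$ after which the following hold.*

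*(a) Components of $\Phi$ are at least $\Pi$ apart.*

*(b) Each gap lies in its own interval, called its cell. These cells are disjoint and cover $\Phi$. The measure of $\Phi$ in a cell equals the length of its gap, and a component that meets the gap is contained in it.*

*(c) If $t\in\Phi$ and $t\bmod X_n$ is interior to a gate of token $n$, then $t$ lies in the first unit of a gap labelled with that gate.*

*Proof:* See Appendix C. ∎

### D. The Instance

The instance consists of the tokens, the periodic contents, the filler, and one more bonus content $z$ with $X_z=P-2$. Put
$$R=2^{3m},\qquad H=RP,\qquad \varepsilon=H^{-23},\qquad S=2+\sum_{\text{tokens}}X_n .$$
Content $z$ has request rate $H^8$, and all others have rate $H^{30}$. So $z$ is a much noisier clock than the rest. All numbers have polynomially many bits, and $N$ and $S$ are polynomial in $m$.

## V. The Optimal Cost of the Instance

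In one period, each token can make one revolution of length $X_n$, and $z$ can stay for about $2$ units. The bonus time is then $S$ per period. Whether this rate can be sustained depends on $x$. Define
$$J_0=\Theta-1-\frac{\varepsilon(RS-1/2)}{H},\qquad J_1=\Theta-1-\frac{\varepsilon(RS-1)}{H}.$$

**Lemma 6.** *If $x\in\mathcal L$, then $J^*\le J_0$.*

*Proof:* See Appendix D. ∎

**Lemma 7.** *If $x\notin\mathcal L$, then $J^*\ge J_1$.*

*Proof:* See Appendix E. ∎

*Proof of Theorem 1(b):* Lemmas 6 and 7 settle the case $M=1$. For larger $M$, add $M-1$ contents with $\lambda=0$, $r=\beta$, $f=2F$ and $w=2rf$, where $\beta$ and $F$ refer to the original instance. Caching them forever shows that $J^*$ does not increase.

Conversely, charge waiting as in Lemma 3. A batch of $q$ requests for an added content costs $f(1+q(q-1))\ge f\max\{1,q\}\ge F+Fq$. In expectation, and up to a constant, an added content therefore pays at least $F$ per fetch plus $\beta F$ per unit time of absence.

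Given a policy for the enlarged instance, we imitate it in the original one, simulating the added requests. While some added content is absent, we fetch and discard on every request. At other times we copy the policy. This needs at most one extra fetch after each such spell, to obtain a copy we lack. Each spell ends with a fetch of an added content, so the payments above cover our extra cost. Hence $J^*$ is unchanged. ∎

**Remark 1 (Scope).** The difference $J_1-J_0$ is exponentially small. The theorem does not exclude efficient approximation to a fixed accuracy, and it is consistent with the numerical results of [1].

## VI. Conclusion

With content-dependent costs and accuracy given in binary, the optimal cost of dynamic content caching with waiting is EXPTIME-complete to compute, even for a cache of size one. The explicit solution of [1] for an infinite cache thus has no polynomial time counterpart for finite caches. Unless PSPACE = EXPTIME, small controllers cannot attain this accuracy either.

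Our construction uses both unequal costs and the *wait* action. We leave open whether EXPTIME-hardness survives when either is removed.

## References

[1] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

[2] B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh, "Fresh caching for dynamic content," *IEEE INFOCOM*, 2021.

[3] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[4] A. Koley and C. Singh, "Fresh caching of dynamic contents using restless multi-armed bandits," arXiv:2404.12468, 2024.

[5] S. M. Ross, "Optimal dispatching of a Poisson process," *J. Appl. Probab.*, 1969.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, 1999.

[7] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

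[8] A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "Algorithms and complexity of the periodic maintenance problem," *Microprocessing and Microprogramming*, 1989.

[9] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[10] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869, 2026.

[11] J. B. Orlin, "The complexity of dynamic languages and dynamic optimization problems," *ACM STOC*, 1981.

[12] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

[14] P. Liberatore, "On polynomial sized MDP succinct policies," *J. Artif. Intell. Res.*, 2004.

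[15] J. H. van Lint, *Introduction to Coding Theory*, 3rd ed., Springer, 1999.

## Appendix

### A. Proofs of Theorem 1(a) and Theorem 2

*Finite horizon:* Let $V(t)$ be the least expected cost on $[0,t]$ from the empty state, with no terminal cost. For every integer $K\ge1$,
$$\frac{V(t)-F}{t}\le J^*\le\frac{V(t)}t+\sum_n\left(\frac{r_nf_n}{K}+\frac{f_n+Kw_n/r_n}{t}\right).\tag{3}$$

For the left inequality, condition on the history at the start of a window of length $t$. Imitate the policy from the empty state, fetching each inherited copy when it would first be served. This adds at most $F$ to the cost of the window.

For the right inequality, restart a nearly optimal finite horizon policy in each window. Add a fetch at the first request for each content in each window, and whenever a queue reaches $K$. Fewer than $K$ requests for content $n$ remain at the end of a window. They wait a further $1/r_n$ on average.

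*Discretization:* Divide $[0,t]$ into steps of length $\zeta$. The probability that some step contains two requests is at most $\beta^2t\zeta$. Any policy pays at most $c=\max_n\{f_n+(\lambda_n+w_n)t\}$ per request. By Cauchy–Schwarz, conditioning on no such collision changes its expected cost by $O(c(1+\beta t)\beta\sqrt{t\zeta})$.

Under this conditioning the steps are independent. Each contains a request with probability $\beta\zeta/(1+\beta\zeta)$, at a uniform position. Rounding the positions changes the cost by at most $\zeta\max_n(\lambda_n+w_n)$ per request. After rounding, the positions serve only as private randomness.

Choose $K$, then $t$, then $\zeta$, each with polynomially many bits, so that the errors per unit time total at most $\delta$. The discrete model has $(t/\zeta+2)^{O(N)}$ states. Backward induction solves it in exponential time, which proves Theorem 1(a).

*Controllers:* Let $s$ be the assumed polynomial size bound. Choose $t$ to be a multiple of $2^s$ and $\zeta$ to divide $2^{-s}$. For each circuit of size $s$, initial memory and initial cached set, consider the imitation from the empty state described above. Let $v$ be the least expected cost of these policies in the discrete model.

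By (3), $v/t\ge J^*-\delta$. A controller of size $s$ has expected cost at least $v-\delta t$ in every window. So the hypothesis gives $v/t\le J^*+2\delta$.

The candidates can be enumerated in polynomial space. Each defines a Markov chain whose states have polynomial length and whose transition probabilities are computable in polynomial time. Recursive squaring evaluates exponentially large powers of its matrix, to exponentially small error, in polynomial space.

Hence $J^*$ can be found to within $3\delta$ in polynomial space. Taking $\delta=(J_1-J_0)/10$ in Theorem 1(b) proves Theorem 2. ∎

### B. Proof of Lemma 4

For $b=2\cdot3^j$, the polynomial $t^b+t^{b/2}+1$ is irreducible over $\mathbb F_2$ [15]. So we can identify challenges with elements of $\mathbb F=\mathbb F_{2^b}$ and compute in this field.

Write the computation as rows $0,\dots,2^m$ of width $2^m$, with symbols in $\mathbb F$ and blank symbol $0$. We arrange that both end positions stay blank, and that $x\in\mathcal L$ exactly when position $1$ of the last row holds an accepting symbol. Every interior entry is a fixed function of three entries of the preceding row. By interpolation, this function is a polynomial $\Gamma$ of constant degree.

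Let $Z_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of row $t$. Put $e(a,a')=aa'+(1-a)(1-a')$ and
$$\mathrm{eq}(u,j)=\prod_se(u_s,j_s),\qquad \mathrm{nx}(i,j)=\sum_s(1-i_s)j_s\prod_{s'<s}i_{s'}(1-j_{s'})\prod_{s'>s}e(i_{s'},j_{s'}).$$
On Boolean vectors, these are the indicators of $u=j$ and of $j=i+1$. Hence
$$Z_{t+1}(u)=\sum_{i,j,l\in\{0,1\}^m}\mathrm{eq}(u,j)\,\mathrm{nx}(i,j)\,\mathrm{nx}(j,l)\,\Gamma\big(Z_t(i),Z_t(j),Z_t(l)\big).\tag{4}$$

The first claim is that $Z_{2^m}$ takes the accepting value at position $1$. A claim about one value of $Z_{t+1}$ is reduced to a claim about one value of $Z_t$ in $3m+1$ rounds.

In each of the first $3m$ rounds, the claim is that the sum (4), with some initial variables fixed, equals $c$. The message is a polynomial $p$ of constant degree, meant to be this sum as a function of the next variable. The test is $p(0)+p(1)=c$. On challenge $\rho$, that variable is fixed to $\rho$ and the claimed value becomes $p(\rho)$.

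In the remaining round, $i,j,l$ are all fixed. Let $\omega$ be the curve of degree at most two that passes through them at three fixed parameter values. The message is a polynomial $p$ of degree at most $2m$, meant to be $Z_t\circ\omega$. The test is that the summand equals $c$ when the three values of $Z_t$ are read from $p$. The next claim is $Z_t(\omega(\rho))=p(\rho)$.

If a claim is true, the intended polynomial passes and the next claim is true. If it is false, a passing polynomial differs from the intended one, and so agrees with it at only $O(m)$ points.

The last round checks a value of $Z_0$ directly. This takes polynomial time because row $0$ has $O(m)$ nonzero entries. ∎

### C. Proof of Lemma 5

*Construction:* Let the gaps have lengths $\ell_1,\dots,\ell_\nu$. Put
$$\kappa=\nu+2,\qquad B=300(\nu+1)\Pi,\qquad P=\kappa(\kappa+1)B .$$
Two periodic contents act as clocks. The first has length $T_1=\Pi$, period $\kappa B$ and offset $0$. The second has length $T_2=2\Pi-20G$, period $(\kappa+1)B$ and offset $o=B/3$. In one period they leave the cells
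$$A_j=[j\kappa B+T_1,\ j(\kappa+1)B+o],\qquad A_j'=[j(\kappa+1)B+o+T_2,\ (j+1)\kappa B]$$
for $0\le j<\kappa$, and a last cell $[\kappa^2B+T_1,P]$.

Place gap $j$ in $A_j$, with one exception. A transport gap whose residue for its own token is $-10i-1$, for some $1\le i\le G$, goes in $A'_j$.

Let $[c_0,c_1]$ be the cell of gap $j$. By the Chinese remainder theorem, choose $a_j\in[2j\Pi,(2j+1)\Pi)$ so that $c_0+a_j$ has the prescribed residues. Create a *short* content of length $a_j$ and a *long* content of length $c_1-c_0-a_j-\ell_j$. Each cell without a gap gets one long content that fills it. All these contents have period $P$.

Putting each short content at the left end of its cell and each long one at the right end gives the required packing.

*The clocks in an arbitrary packing:* Translate so that the first clock has offset $0$. After a further translation by a multiple of $\kappa B$, the second has an offset $o\in[0,B)$. Disjointness gives $T_1\le o\le B-T_2$.

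The three longest contents are longer than $(\kappa-1)B$. They must occupy $A_{\kappa-1}$, $A'_0$ and the last cell, one each. The total length of these cells does not depend on $o$, so all three are filled exactly.

Hence either $o=B/3$, or the lengths of $A_{\kappa-1}$ and $A_0'$ are interchanged. In the second case, the reflection $t\mapsto\kappa^2B+T_1-t$ restores $o=B/3$.

*The other contents:* Cell lengths now differ pairwise by at least $B/4$. Each long content is longer than $B/100$, and falls short of its own cell by at most $B/100$. Taking them in decreasing order of length shows that each lies in its own cell.

The room left in the cell of gap $j$ is $a_j+\ell_j$. Since $a_1>3$ and $a_{j+1}>a_j+3$, the same argument puts each short content in its own cell.

Within the cell of gap $j$, the free set therefore has measure $\ell_j$. It lies in four disjoint intervals of length $\ell_j$: the two ends of the cell, the gap, and the mirror image of the gap about the cell's midpoint. This proves (b). All contents have length at least $\Pi$, which proves (a).

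*Gates:* Let the gap have residue $v$ for token $n$. Its mirror image starts at residue $c_0+c_1-v-\ell_j$.

In $A_j$ we have $c_0\equiv c_1\equiv0$, so the ends lie in $[-3,3]$ modulo $X_n$. The mirror image of the coin gap lies in $[-23,0]$. The mirror image of a unit gap is a gate only if $v\equiv-10i-1$, which was excluded.

In $A_j'$ we have $c_0\equiv-20G$ and $c_1\equiv0$, while $v$ is $0$ or $-10i-1$. The ends and the mirror image then lie in $[-20G-1,0]$.

Since $X_n>100G$, none of these ranges contains a gate. The gap itself covers a gate only in its first unit, and only if it is so labelled. This proves (c). ∎

### D. Proof of Lemma 6

We first plan disjoint stays for the contents, and then follow the plan at request epochs.

*The plan for the periodic contents and $z$:* Periodic contents follow the packing constructed in Lemma 5.

Let $[t,t+3]$ be a coin gap. The planned stay of $z$ ends at $t+3$. It starts at the $k_z$-th request for $z$ after the previous coin gap ends, clipped to $[t,t+2]$. Before clipping, this time has mean $t+1$ and standard deviation $\sqrt{P-2}\,H^{-4}\le H^{-3}$.

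Set $\gamma$ to true if the stay starts at or after $t+1$. These coins depend on disjoint time intervals, so they are independent. By the central limit theorem, each is true with probability at least $0.45$.

*The assignment:* Take $y=\gamma$, send the messages of Lemma 4(2), and give the auxiliary variables their correct values. Continue in the same way after a challenge with fewer than $b/4$ ones. Such a challenge violates just the output clause of Step, once. By Hoeffding's inequality, it has probability at most $e^{-0.08b}\le e^{-8m}$.

*The plan for the tokens:* Planned stays of token $n$ are separated by exactly $X_n$. They have length zero, except in gaps given to the token. Each token starts at its key gate.

A gap can be given to a token only if the token's current residue lies in the gap's first unit. The token then stays to the end of that unit. Subject to this condition:

- key, early, late and transport gaps go to their owners;
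- a shared gap goes to the true literal;
- a clause gap goes to any token waiting at the corresponding gate;
- the coin gap goes to $\gamma$, which leaves early if the stay of $z$ begins.

Transport gaps carry a token from each gate to the next. A true literal passes its clause gates in the early gaps. A false literal finishes its set gate in the late gap and uses the clause gaps. There are enough of these whenever the clause is satisfied.

If a clause is violated, at most one token is held up. It passes its remaining gates in the next early gaps, and waits for the key gap after that. It loses one revolution and takes no gap from another token.

The planned bonus time per period therefore averages at least $S-Se^{-8m}-H^{-3}$.

*Execution:* Fetch a content at its first request at or after each planned start. Keep the copy for what remains of the current planned stay, if anything. Serve requests that find a copy, and let the others wait.

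Fetch the filler whenever it is requested and absent. Keep it if no planned stay is in progress, and drop it when one of positive length begins. Lemma 3 then holds with equality, and $q'=0$ in every cycle.

Consider a token or a periodic content. Its plan is independent of its own requests. In each cycle, $q$ differs by at most one from the number of requests in a planned absence, which is Poisson with mean $k$. Each stay loses at most an exponential time of rate $r$. So the expected defect per planned stay is at most $w(k+1)/r+r^{-2}\le5H/r$.

Completed filler cycles have no defect. The filler loses at most $1/r$ in expectation each time the cache is released.

For $z$, we have $q=k_z$ unless the current or the previous start is clipped. By Chernoff's bound, clipping has probability at most $e^{-H^6}$. In all cases $q$ is at most one more than the number of requests for $z$ in a period. By Cauchy–Schwarz, the resulting defect and empty time are at most $H^{O(1)}e^{-H^6/2}$ per period.

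Each content has at most one planned stay per unit time. So all these losses total $O(H^{-28})$ per unit time, and
$$J^*\le\Theta-1-\frac{\varepsilon}{P}\big(S-Se^{-8m}-H^{-3}\big)+O(H^{-28})\le J_0 .\qquad∎$$

### E. Proof of Lemma 7

Suppose that $x\notin\mathcal L$ and $J(\pi)<J_1$. Put $\eta=H^{-4}$.

**1) Choosing a window.** Let $D(t)$ be the defect of the completed cycles, plus
$$\psi(\max\{u,T\})+\frac w{2r}\big((q^\circ-k)^+\big)^2$$
for each unfinished cycle. Here $u$ is its stay so far, and $q^\circ$ counts the requests in its absence so far. Then $D$ is nondecreasing and $D\le\Delta$. For an interval $I$, write $D(I)$ and $U(I)$ for the increments over $I$.

By Lemma 3, $\mathbb E[D(t)-\varepsilon U(t)]\le-\varepsilon(RS-1)t/H$ for all large $t$. Tile time by windows $I$ of length $H$, and let $I^+$ extend $I$ by $10P$ on both sides. Each time lies in at most two extended windows. So some fixed window has $\mathbb E[D(I^+)/2-\varepsilon U(I)]\le-\varepsilon(RS-2)$. As $U(I)\le H$,
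$$\mathbb EU(I)\ge RS-2,\qquad \mathbb ED(I^+)\le2\varepsilon H .\tag{5}$$

Call the outcome *regular* if $D(I^+)\le H^{-20}$ and, for each content, the number of requests in every subinterval of $I^+$ is within $2H^2\sqrt r$ of its mean. By the inequalities of Markov and Kolmogorov, this fails with probability at most $4H^{-2}$. Steps 2–5 concern a regular outcome and ignore the filler.

**2) The periodic contents follow a packing.** Within $I^+$, no absence lasts $3X$ and no periodic stay lasts $T+1$. Either would increase $D$ by at least $1/2$. No stay lasts $6P$, since some periodic content would complete a cycle with $u=0$ during it.

So every cycle that meets $I$ lies in $I^+$ and has defect at most $H^{-20}$. Since $wr\ge1/H$, (2) gives $|q-k|\le rH^{-9}$, and $|u-T|\le H^{-9}$ for periodic contents. Then $g(u)\ge1/2$, so $q'\le2rH^{-20}$.

For contents other than $z$, each absence is therefore within $H^{-8}$ of $X$. For $z$, integrality forces $q=k_z$ and $q'=0$, and each absence is within $2H^{-2}$ of $P-2$.

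Take as offsets the last fetch times of the periodic contents before $I$. Throughout $I$, the exactly periodic intervals with these offsets have endpoints within $2H^{-7}$ of the actual stays. So they overlap by at most $4H^{-7}$.

Each condition for two intervals to be disjoint, in their given order, says that a difference of offsets is at least some integer. On the circle $\mathbb R/\mathbb Z$, link offsets at distance at most $4H^{-7}$. The resulting clusters span disjoint arcs of length at most $4H^{-6}$. Move each offset to the start of its arc.

Within a cluster, differences are rounded to the nearest integer, which satisfies the conditions. Between clusters, the conditions already held and no difference crosses an integer. We obtain a packing, determined by the history at the start of $I$.

At most $H+2$ of its intervals meet $I$, and their endpoints are within $5H^{-6}$ of the actual ones. Hence
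$$\text{bonus contents occupy at most }\eta/2\text{ of }I\setminus\Phi.\tag{6}$$

**3) The tokens satisfy the program.** In this step we use the coordinate of Lemma 5, which may run backwards in time.

Let $t_n$ be the first point of $I$ in a stay of token $n$, counting stays of length zero. Define its *position* at $t$ as $t_n$ plus the time it is cached in $[t_n,t]\cap\Phi$. By Step 2 and (6), whenever the token is cached, its position differs from $t$ by less than $\eta$ modulo $X_n$.

Call $[10i+\eta,10i+1-\eta]$ the *core* of gate $i$. By Lemma 5(c), the position advances within a core only during the first unit of a gap labelled with that gate.

A *hit* is the first arrival of the position at a new level in $10.5+X_n\mathbb Z$. Hits occur only in key gaps, at most one in each. A key gap contained in $I$ without a hit is a *miss*. If token $n$ has $\mu_n$ misses, its cached time in $I$ satisfies
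$$U_n\le X_n(R+2-\mu_n)+\eta.\tag{7}$$

Say that a literal is *asserted* if its token occupies at least $1-2\eta$ of the first unit of its shared gap. Opposite literals cannot both be asserted. Decode a variable as true exactly when its positive literal is asserted. Then every asserted literal is true.

Suppose a token has hits in two successive key gaps. Between them it crosses all its cores in order. If it is not asserted, it cannot finish the core of its set gate before the late gap. So it crosses its clause cores in clause gaps, spending at least $1-2\eta$ on each.

A clause with $c$ literals has only $c-1<c(1-2\eta)$ units of clause gaps. Hence every clause with no miss within two periods has an asserted literal and is satisfied, apart from those within two periods of the ends of $I$.

**4) The motion of $z$.** We return to real time. Let $[s_i,e_i]$, $0\le i\le h$, be the stays of $z$ contained in $I$. Since $s_{i+1}-s_i\ge P-3$ and $P>3R+3$, we have $h\le R$. Put
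$$\xi_i=s_{i+1}-e_i-(P-2),\qquad \phi_i=s_i-iP,\qquad \bar e_i=e_i-iP .$$
Then $|\xi_i|\le2H^{-2}$ and
$$\phi_{i+1}=\bar e_i-2+\xi_i .\tag{8}$$

Widen each component of $\Phi$ by $\eta$ on both sides. Let $c$ be the right end of the widened component containing $\phi_i$, or $c=\phi_i$ if there is none. By (6), $\phi_j\le c$ implies $\bar e_j\le c+\eta$, and hence $\phi_{j+1}<c-1$. By induction,
$$\bar e_j\le\phi_i+4\qquad(j\ge i).\tag{9}$$

The parts of stays cut by the ends of $I$ have length at most $4$ each. Summing (8) gives
$$U_z=2h+\bar e_h-\phi_0+O(1)\le2R+O(1).\tag{10}$$
With (7), this shows that $U(I)\le RS+O(S)$ on every regular outcome.

Now assume that $U(I)\ge RS-4$. Then (7) and (10) imply that there are $O(S)$ misses, that $h\ge R-O(S)$, and that $\bar e_h\ge\phi_0-O(S)$.

By (9), all the $\phi_i$ lie in an interval of length $O(S)$. By Lemma 5(a), it meets at most one widened component, say $[\alpha_0-\eta,\alpha_1+\eta]$. Outside this component, $\phi_i$ falls by at least $1$ per step, and it cannot leave the component upwards. So all but $O(S)$ indices have $\phi_i$ in the component, and these indices are consecutive.

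Call $i$ *settled* if $\phi_{i-1}$, $\phi_i$ and $\phi_{i+1}$ all lie in it. For settled $i$, (6) and (8) give
$$\alpha_0-\eta\le\phi_i\le\alpha_1-2+2\eta+\xi_{i-1},\qquad \alpha_0+2-\eta-\xi_i\le\bar e_i\le\alpha_1+2\eta.\tag{11}$$
In particular $\alpha_1-\alpha_0>1$, so the component lies in the cell of a coin gap.

Let $W=[t_0,t_0+1]$ be the real time interval that is the first unit of this coin gap in the coordinate of Lemma 5. Call the pass containing $W+iP$ pass $i$.

Since $R=2^{3m}$ is much larger than $S\Lambda b$, there are $3\Lambda b$ consecutive settled passes in which Step 3 applies to all clauses. Their decoded states contain a complete run of the protocol. Its first claim is false and its last claim is true. So some round receives a bad challenge with at least $b/4$ ones. The literal $\gamma$ is asserted in every pass that reads one of these ones.

**5) Asserting $\gamma$ requires favourable noise.** Call $i$ *favourable* if $\xi_i\ge-5\eta$. Call it *risky* if $s_i$ lies in a widened component and $e_i$ is at most $2+4\eta$ after the left end of the unwidened component. By (11), every settled risky index is favourable. There are three cases.

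*(i) The component $[\alpha_0,\alpha_1]$ does not meet $W$.* As $\gamma$ is asserted at least once, (6) shows that $\Phi$ covers at least $1-2.5\eta$ of $W$. Lemma 5(b) gives $\alpha_1-\alpha_0\le2+2.5\eta$. By (11), each settled stay starts before $\alpha_1+iP$, so (6) gives $\bar e_i\le\alpha_1+\eta/2$. Thus every settled index is risky.

*(ii) It meets $W$, and the coordinate runs backwards.* Then $[\alpha_0,\alpha_1]\subseteq[t_0-2,t_0+1]$, and (11) gives $\phi_i<t_0$. If $\gamma$ is asserted in a settled pass $i$, then $z$ occupies at most $2\eta$ of $W+iP$. So $\bar e_i\le t_0+2\eta\le\alpha_0+2+2\eta$, and $i$ is risky.

In both of these cases the following event occurs.

> $E_1$: among the risky indices in $\{0,\dots,R\}$, some $\lceil b/4\rceil$ successive ones are all favourable.

*(iii) It meets $W$, and the coordinate runs forwards.* Then $[\alpha_0,\alpha_1]\subseteq[t_0,t_0+3]$, and (11) gives $\bar e_i>t_0+1$. If $\gamma$ is asserted in a settled pass $i$, then $\phi_i\ge t_0+1-2\eta$. By (11), $\xi_{i-1}\ge-4\eta$, so $i-1$ is favourable.

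If the bad challenge starts in pass $i$, its $j$-th bit is read in pass $i+j-1$. Hence the following event occurs.

> $E_2$: for some $i\le R$, the state $\sigma$ decoded from the last shared gaps of its variables before $e_i$ begins a round, other than the last, with a false claim and a passing message. Moreover, for one of its bad challenges $\rho$ with at least $b/4$ ones, the index $i+j-2$ is favourable whenever $j\ge2$ and $\rho_j=1$.

**6) Probabilities.** To avoid conditioning on regularity, we define the times on all outcomes. Let $s_0$ be the first fetch of $z$ in $I$, or the end of $I$ if there is none. Let $e_i$ be the first time from $s_i$ on at which $z$ is not cached, capped at $s_i+P$. Let $s_{i+1}$ be the $k_z$-th request for $z$ after $e_i$.

These are stopping times. By Step 2, they agree with the earlier ones on regular outcomes. If the procedure of Step 2 yields no packing, we declare that $E_1$ and $E_2$ do not occur.

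By the strong Markov property, $\xi_i,\xi_{i+1},\dots$ are i.i.d. and independent of the history at $e_i$. They are centred gamma variables with standard deviation $\eta\sqrt{P-2}$. By the central limit theorem, each index is favourable with probability at most $0.55$.

The history at $e_i$ determines whether $i$ is risky. It also determines the state in $E_2$ and its $O(m)$ bad challenges. A union bound gives
$$\mathbb P(E_1\cup E_2)\le O(mR)\,0.55^{\,b/4-1}\le2^{-10m}.$$

A regular outcome outside $E_1\cup E_2$ has $U(I)<RS-4$. Every regular outcome has $U(I)\le RS+O(S)$, and every outcome has $U(I)\le H$. Therefore
$$\mathbb EU(I)\le RS-4+O(S)\,2^{-10m}+4H^{-1}<RS-2,$$
which contradicts (5). ∎
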